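# Lower bounds on the number of stays in a routing open shop problem: unit processing times, many machines, few locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing open shop problem with unit processing times, jobs lie in the vertices of an edge-weighted graph with $g$ vertices. Each of $m$ machines has to leave a depot, process every job, and return. The fixed-parameter algorithm of van Bevern and Pyatkin rests on the fact that no machine needs more than $m+O(g)$ stays in a schedule of minimum makespan. We show that this is tight up to an additive constant on networks of constant size: for every $m$, there is an instance with at most 14,000 vertices in which every optimal schedule has a machine that makes at least $m$ stays. Repeated stays remain necessary when an additive error is allowed. For all positive integers $D,k,\Delta$, there is an instance with $O(D)$ vertices and $O(Dk^{1+1/D}\Delta)$ machines in which every schedule within $\Delta$ of the optimum has a machine that stays in one vertex more than $k$ times.

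**Keywords** routing · scheduling · setup times · batch splitting · UET · lower bound

## 1 Introduction

In the open shop problem of Gonzalez and Sahni (1976), each of $n$ jobs has to be processed by each of $m$ machines, in any order. In the routing open shop of Averbakh et al. (2006), the jobs lie in the vertices of a network and the machines have to travel to them. Travel times can also be read as setup times between batches of jobs. We consider unit processing times and ask how often a machine may be forced to return to a vertex.

We write $[x,y]$ for the set of integers from $x$ to $y$ and $\mathbf 1[\cdot]$ for the indicator of a condition. *Slot* $t$ is the time from $t$ to $t+1$.

**Definition 1.1 (network, route).** A *network* is a connected simple graph with $g$ vertices, positive integer travel times on its edges, and a vertex called the *depot*. A *route* is a closed walk that starts in the depot at time 0 and makes a *stay* of non-negative integer length whenever it is in a vertex. Its *length* is the time at which its last stay ends.

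**Problem 1.2 (ROS-UET).** We are given a network with $n_v$ jobs in each vertex $v$, and $m$ machines. Every vertex other than the depot contains a job. An *operation* consists of a job and a machine. A *schedule* assigns a slot to each operation so that

1. operations with a common job or a common machine get different slots, and
2. each machine has a *compatible* route, which stays in the vertex of each job during the slot in which the machine processes that job.

The *makespan* is the least $L$ for which all machines have compatible routes of length at most $L$. The goal is a schedule of minimum makespan, denoted by OPT.

**Known results.** Van Bevern and Pyatkin (2016) solved ROS-UET in $2^{O(gm^2\log gm)}+O(mn\log n)$ time; see also van Bevern et al. (2019). Golovachev and Pyatkin (2020) studied the case of two vertices. Mnich and van Bevern (2018, Open Problem 14) asked about fixed-parameter tractability with respect to $g$ alone.

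The algorithm of van Bevern and Pyatkin enumerates sequences of stays, so it needs a bound on their number. Let $C$ be the minimum weight of a closed walk through all vertices. They show that $\mathrm{OPT}\le C+n+m-1$ (their Observation 3.1), and that any such walk with $2g-2+k$ edges, $k\ge0$, has weight at least $C+k$ (their Proposition A.2). Hence a compatible route of length at most $\mathrm{OPT}+\Delta$ has at most

$$m+\Delta+2g-2 \tag{1.1}$$

stays. For $\Delta=0$, this is their Lemma 3.4(i). (It is stated there as $m+2g-3$, but a route has one more stay than edges.)

The only non-trivial lower bound known to us is their Example 3.3, in which a machine has to come to one vertex twice. Since all machines are identical, as are all jobs in a vertex, one might expect a bound that depends on $g$ only.

**Our results.** We show that there is no such bound, even if one counts only stays in which work is done.

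**Definition 1.3 (visit).** List the jobs in the order in which a machine processes them. A *visit* of the machine to $v$ is a maximal run of consecutive jobs that lie in $v$.

Every compatible route has at least as many stays as its machine makes visits. Visits depend only on the schedule. Thus our bounds persist when the network is replaced by its metric closure.

Theorem 4.1 gives, for every $m$, an instance with at most 14,000 vertices in which every optimal schedule has a machine with at least $m$ visits. On networks of this size, the bound $m+2g-2$ can therefore be improved by at most an additive constant.

Theorem 4.2 shows that the effect survives an additive error. Limiting each machine to $k$ visits per vertex can increase the makespan by $\Omega(m/(Dk^{1+1/D}))$ on networks with $O(D)$ vertices. For constant $k$, this is a constant fraction of the whole range $[C+n,\,C+n+m-1]$ of possible optima.

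Both results concern the machine with the most visits. They do not show that the resulting bound on the total number of stays is tight, and they are not lower bounds on running time.

**Organization of this work.** Section 2 provides tools for building instances with prescribed tours. Section 3 describes our instances and a good schedule for them. Section 4 proves the two theorems by showing that every good schedule resembles this one. A graph-theoretic construction is deferred to Appendix A.

## 2 Loads and itineraries

This section provides two tools. The first lets us ignore which job of a vertex is processed when. It is the edge-coloring argument of van Bevern and Pyatkin (2016, Lemma 4.11).

**Observation 2.1.** Suppose that each machine has a route and, for each vertex $v$, *works* in $v$ in exactly $n_v$ slots during its stays there. Call the number of machines that work in $v$ in a slot the *load*. If no load in any vertex $v$ exceeds $n_v$, then there is a schedule compatible with these routes.

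*Proof.* Join each machine to the slots in which it works in $v$. This bipartite graph has maximum degree $n_v$, so it has a proper edge coloring with $n_v$ colors (König 1916). Use the jobs in $v$ as colors. ∎

The second tool turns a list of timetables into a network that has essentially no other short tours. A timetable gives each time as a coarse *phase* and a fine *offset*.

**Definition 2.2 (plan, itinerary).** A *plan* consists of a set $W$ of *sites* with numbers $n_w\ge1$, some disjoint *pairs* of sites, and $N\ge2$ itineraries. An *itinerary* $T$ consists of an order of $W$, a *range* $[\alpha_T,\beta_T]$, and an integer *phase* $f_T(w)$ and an integer *offset* $o_T(w)$ for each site $w$. We require the following.

1. The two sites of each pair are consecutive in each itinerary.
2. If $w'$ directly follows $w$ in $T$, then either $f_T(w')>f_T(w)$ or this step is *short*. The latter means that $\{w,w'\}$ is a pair, $f_T(w')=f_T(w)$, and $o_T(w')=o_T(w)+n_w+1$.
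3. All itineraries begin in the same negative phase and end in the same positive phase.

**Proposition 2.3.** *Fix a plan, a positive integer $m_0$, and $\nu\in\{1,2\}$. Let $\Lambda$ be $N(|W|+1)$ minus the total number of short steps. For every sufficiently large multiple $\Gamma$ of 18, there are an integer $\mu$, a network with jobs on $|W|+N+2+9\Lambda$ vertices, and an oriented Hamiltonian cycle $H_T$ for each itinerary $T$ with the following properties, where*

$$L:=2\mu+\nu,\qquad \tau_T(w):=\mu+\Gamma f_T(w)+o_T(w).$$

*(i) Each site $w$ is a vertex with $n_w$ jobs. The depot has no jobs, and every other vertex has $m_0$. The sites of each pair are joined by a* short edge *of travel time 1. The cycle $H_T$ passes the sites in the order of $T$, and its short edges are exactly the short steps of $T$.*

*(ii) Let $\ell\in[\alpha_T,\beta_T]$. Suppose that a machine leaves the depot at time $\ell-\alpha_T$, follows $H_T$, processes all jobs on its way, and never waits. Then it reaches each site $w$ at time $\tau_T(w)+\ell$ and returns at time $L-(\beta_T-\ell)$.*

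*(iii) For every closed walk through all vertices of weight at most $L+1$, there is an itinerary $T$ such that the walk traverses each non-short edge of $H_T$ exactly once and no other non-short edge.*

The proof is in Appendix A. We call the movement in (ii) the *run* $(T,\ell)$, and we call slot $\mu+\Gamma f+t$ *position $t$ of phase $f$*. We always take $\Gamma$ so large that the positions under consideration in different phases are different slots.

Reflecting time at $L/2$ turns a route of length at most $L$ into another such route, its *mirror image*. The reflection maps position $t$ of phase $f$ to position $\nu-1-t$ of phase $-f$.

## 3 The instances and an upper bound on their makespan

In the intended schedule, almost all machines are *guards*. They run one behind the other and fill two adjacent sites $u_j,v_j$ almost completely. They leave room for one more machine in every fourth slot of $u_j$, and two slots later in $v_j$. A *shuttle* uses this room by alternating between the two sites.

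The other sites enforce this behavior. The sites $y,y',z$ limit the number of shuttles. The sites $x_{e,\rho}$ put the guards in the right order. The *gates* $d_j$ keep the guards from waiting and keep the shuttle on time.

An instance depends on integers $r\ge5$ with $r\equiv1\pmod 4$, $b\ge12$, $\nu\in\{1,2\}$, $D\ge1$, and $K\ge1$. Put

$$a:=12(r-1),\quad h:=a+b,\quad m_0:=2h+\nu,\quad B:=\lceil h^{1/D}\rceil,\quad \theta_j:=(j-6)(2r-2).$$

Then $h\ge12r$, $\theta_0=-a$, $\theta_6=0$, and $\theta_{12}=a$.

**Sites.** There are twelve pairs $\{u_j,v_j\}$, $j\in[1,12]$, with $r$ jobs in each site. The unpaired sites have one job each. They are $d_0,\dots,d_{12}$, the sites $y,y',z$, and $x_{e,\rho}$ for $e\in[0,D-1]$ and $\rho\in[0,3]$.

Number the entries of the list

$$d_0,A_1,A_1',d_1,\dots,A_6,A_6',d_6,\ y,y',z,*,\ x_{0,0},\dots,x_{D-1,3},\ A_7,A_7',d_7,\dots,A_{12},A_{12}',d_{12}$$

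consecutively so that $z$ gets 0. We identify $A_j$ and $A'_j=A_j+1$ with their numbers. Unless stated otherwise, the phase of an unpaired site is its number. Each itinerary lists the sites in order of their phases.

**Guard itineraries.** For an integer $t$, let $\chi(t):=\mathbf 1[t\ge r\cdot(t\bmod 4)]$. Checking the four residues, using $r\equiv 1\pmod 4$, gives

$$\chi(t)-\chi(t-r)=\mathbf 1\bigl[t\in\{0,4,\dots,4r-4\}\bigr]. \tag{3.1}$$

This is a classical fact: $\chi$ is the indicator of the numerical semigroup generated by 4 and $r$, and the set in (3.1) is its Apéry set with respect to $r$.

For $i\in[0,h-1]$, put

$$p_i:=i-2r,\quad \chi_i:=\chi(p_i)\qquad\text{if } i<6r,$$
$$p_i:=i-8r,\quad \chi_i:=\chi(p_i-2)\qquad\text{if } i\ge 6r.$$

Call $i$ and $i'$ equivalent if $i\equiv i'\pmod4$, $\chi_i=\chi_{i'}$, and both lie in the same one of the intervals

$$[0,3],\quad[4,6r-1],\quad[6r,a-1],\quad[a,h-1].$$

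There are at most 32 classes. The class of $i$ gets a *guard itinerary* $T(i)$, whose range is the smallest interval containing the class. Within one of the four intervals and one residue class, $\chi_i$ is monotone in $i$. Therefore,

$$\text{if the range of }T(i')\text{ contains }i\text{ and }i\equiv i'\ (\mathrm{mod}\ 4),\text{ then }T(i')=T(i). \tag{3.2}$$

The itinerary $T(i)$ passes the first site of pair $j$ in phase $A_j$ and the second in phase $A_j'$. Its first site is $u_j$ if $i<6r$, and $v_j$ otherwise.

**The shuttle itinerary.** The itinerary $T_*$ has range $[-a,a]$. It passes $u_j$ and then $v_j$, both in phase $A_j$. It passes $y'$ in phase $+1$ instead of $-1$, that is, after $z$.

**Offsets.** The offsets are given in the following table. Its middle column depends only on the class of $i$.

| Site | Offset in $T(i)$ | Offset in $T_*$ |
|---|---|---|
| $d_j$ | $\mathbf 1[i\ge6r]$ | $6r-\theta_j$ |
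| $y$ | $\mathbf 1[i\ge a]$ | $a$ |
| $y'$ | $\mathbf 1[i\ge a]$ | $\nu-1-a$ |
| $z$ | $-h$ | $0$ |
| $x_{e,\rho}$ | $4B^e\cdot\mathbf 1[i\bmod 4=\rho]$ | $-1$ |
| first site of pair $j$ | $p_i-i+\chi_i$ | $-\theta_{j-1}$ |
| second site of pair $j$ | $p_i-i+\chi_i+r$ | $-\theta_{j-1}+r+1$ |

This is a plan with $|W|=40+4D$ sites and $N\le33$ itineraries. Apply Proposition 2.3 to it and multiply all travel times and all numbers of jobs by $K$. Together with $m:=Km_0$ machines, this is our instance $I$. From now on, $n_w\in\{1,r\}$ refers to the plan, so site $w$ holds $Kn_w$ jobs in $I$.

We first describe the intended loads for $K=1$. *Guard $i$* is the run $(T(i),i)$. In each pair, it works in the $2r$ consecutive positions starting at $p_i+\chi_i$. The first $r$ are in phase $A_j$ and the others in phase $A_j'$.

**Definition 3.1 (cells).** Let $Z:=[0,4r-2]$. A *cell* of pair $j$ consists of a site of the pair, a phase $A_j$ or $A_j'$, and a position $t\in Z$. The cell is *cheap* if $t\bmod 4$ has the following value, and *expensive* otherwise.

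| Site and phase | $(u_j,A_j)$ | $(v_j,A_j)$ | $(v_j,A_j')$ | $(u_j,A_j')$ |
|---|---|---|---|---|
| $t\bmod4$ | 0 | 2 | 1 | 3 |

**Lemma 3.2.** *The guards $0,\dots,h-1$ cause load at most $r$ in $u_j$ and $v_j$ at all times. They cause load exactly $r$ in every expensive cell and load $r-1$ in every cheap cell of phase $A_j$.*

*Proof.* Consider the intervals of $r$ positions starting at $p+\chi(p)$, one for each integer $p$. Position $t$ is covered by all $p\in[t-r+1,t-1]$, by $p=t$ if $\chi(t)=0$, and by $p=t-r$ if $\chi(t-r)=1$. By (3.1), it is covered $r-1$ times if $t\in\{0,4,\dots,4r-4\}$, and $r$ times otherwise.

In the four columns of Definition 3.1, the guards form a part of this family, shifted by $0$, $2$, $r$, and $r+2$, respectively. Only values $p_i\in[-2r,4r-2]$ matter for positions in $Z$. All these values occur among the guards $i<6r$ and, since $h\ge12r$, also among the guards $i\ge6r$. ∎

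**Proposition 3.3.** *The instance $I$ has a schedule of makespan at most $KL$.*

*Proof.* First let $K=1$. The *shuttle* starts like the run $(T_*,-a)$. In pair $j$, it works in $u_j$ in positions $0,4,\dots,4r-4$ and in $v_j$ in positions $2,6,\dots,4r-2$. This takes $2r-2$ more time than $H_{T_*}$ needs for the pair. Thus it arrives like the run $(T_*,\theta_{j-1})$, which reaches $u_j$ in position 0, and continues like the run $(T_*,\theta_j)$. It returns at time $L$.

We use the $h$ guards, their mirror images, the shuttle and, if $\nu=2$, its mirror image. These are $m_0$ machines. By Observation 2.1, it suffices to check the loads in the sites.

In $z$, the guards use the positions $[-h,-1]$ and their mirror images use $[\nu,\nu+h-1]$. The one or two shuttles use $[0,\nu-1]$.

In phase $-1$ of $y'$, the guards use $[0,h]\setminus\{a\}$, and the mirror image of the shuttle would use $a$. Phase $+1$ is symmetric.

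In all other sites, mirrored and unmirrored machines work in phases of opposite sign, so we only check the unmirrored ones. In each unpaired site, the guards use distinct non-negative positions. They avoid the shuttle's position, which is $6r$ in $d_j$, $a$ in $y$, and $-1$ in $x_{e,\rho}$. The pairs are covered by Lemma 3.2.

For general $K$, stretch time by the factor $K$ and replace each machine by $K$ copies. Loads and numbers of jobs both grow by the factor $K$. ∎

## 4 Lower bounds on the number of visits

We now prove our two results. The constants in the $O$-notation are absolute.

**Theorem 4.1.** *For every $m\ge1$, there is a ROS-UET instance with $m$ machines and at most 14,000 vertices such that, in every optimal schedule, some machine makes at least $m$ visits.*

**Theorem 4.2.** *For all positive integers $D,k,\Delta$, there is a ROS-UET instance with $O(D)$ vertices and $O(Dk^{1+1/D}\Delta)$ machines such that, in every schedule of makespan at most $\mathrm{OPT}+\Delta$, some machine makes more than $k$ visits to one vertex.*

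For $k\ge2$ and $D=\lceil\log_2k\rceil$, Theorem 4.2 uses $O(\log k)$ vertices and $O(\Delta k\log k)$ machines. By (1.1) with $\Delta=1$, the exponent $1+1/D$ cannot be replaced by a constant below 1.

We prove both theorems by one argument. For Theorem 4.1 alone, the reader may put $K=1$ and $\Delta=0$. Then the samples defined below are simply the machines, and all error terms vanish.

Fix an integer $\Delta\in[0,K]$, a schedule for $I$ of makespan at most $KL+\Delta$, and compatible routes of at most this length. We use the bound on their length only in two ways. Each machine travels for at most $K(L+1)$ time, and it is away from the depot only between the times $-\Delta$ and $KL+\Delta$. Both properties survive reflecting time at $KL/2$. Hence everything below also applies to the mirror image of the schedule.

By Proposition 2.3(iii), each machine has a *type* $T$. If $T$ is a guard itinerary, call the part of $H_T$ between the two sites of a pair its *detour*. Including its jobs, a detour takes $K\Gamma$ time.

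Contracting each pair, together with its detour if it has one, leaves a cycle that the machine traverses exactly once. We call the machine *forward* if it does so in the direction of $H_T$, and *backward* otherwise. Apart from waiting, a forward machine can deviate from $H_T$ only inside a pair. There it may use the short edge repeatedly and may take the detour in either direction.

We undo the scaling by sampling every $K$-th operation. *Block* $t$ consists of the slots $[Kt,Kt+K-1]$. From now on, positions and cells refer to blocks.

**Definition 4.3 (sample, label).** For $\varphi\in[1,K]$, the $\varphi$-th *sample* of a machine consists of its operations number $\varphi,\varphi+K,\varphi+2K,\dots$ in each site, counted chronologically within that site. A sample inherits the type and direction of its machine. The sample and each of its operations have *weight* $K^{-2}$.

A forward sample of type $T$ has *label* $\ell(w)$ in an unpaired site $w$ if its operation in $w$ lies in block $\tau_T(w)+\ell(w)$.

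Mirror images of samples are samples, and all samples together have weight $m_0$. A site $w$ has at most $Kn_w$ operations per slot. Therefore,

$$\text{the operations in a site }w\text{ during one block have total weight at most }n_w. \tag{4.1}$$

The *position* of an operation of a forward machine in pair $j$ is measured in phase $A_j'$ if the machine has already taken the detour of that pair, and in phase $A_j$ otherwise.

**Lemma 4.4.** *Consider a forward sample of type $T$.*

*(i) Its labels do not decrease along $T$. If the machine makes $q$ more traversals of short edges than $H_T$ does between two unpaired sites, then the label grows by at least $q$ between them.*

*(ii) Let $w,w'$ be the sites of a pair in the order of $T$. Let $\ell$ be a label before the pair and $\ell'$ a label after it. The $2r$ operations of the sample in the pair have positions in $[o_T(w)+\ell,\ o_T(w')+\ell'+r-1]$. These positions increase strictly with time, except that the last one before the detour may equal the first one after it.*

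*(iii) If $T$ is a guard itinerary and $\ell=\ell'$ in (ii), then these operations take all $2r$ positions of that interval. The first $r$ lie in $w$ before the detour, and the others lie in $w'$ after it.*

*Proof.* If two slots differ by at least $Kq$, then their blocks differ by at least $q$.

(i) Let $w_0$ and $w_1$ be unpaired sites, in this order. Between the sample's operations in these sites, the machine performs $K-\varphi$ operations in $w_0$ and $\varphi-1$ operations in $w_1$. It also covers the part of $H_T$ in between, with all its jobs. By Proposition 2.3(ii), the two slots differ by at least $K(\tau_T(w_1)-\tau_T(w_0))$. Each further traversal of a short edge adds $K$.

(ii) Let $w_0$ and $w_1$ be the sites with the labels $\ell$ and $\ell'$. Each operation of the sample in the pair is preceded by at least $\varphi-1$ and followed by at least $K-\varphi$ operations of the machine in the pair.

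Counting as in (i), it lies at least $K(\tau_T(w)-\tau_T(w_0))$ slots after the sample's operation in $w_0$, plus $K\Gamma$ if it follows the detour. It lies at least $K(\tau_T(w_1)-\tau_T(w')-r+1)$ slots before the sample's operation in $w_1$, plus $K\Gamma$ if it precedes the detour. This gives the interval.

Two consecutive operations of the sample in the pair are separated by the detour, by the short edge, or by $K-1$ other operations. In the first case the position does not decrease. Otherwise, it increases.

(iii) By (i), the short edge is not used. So the machine finishes $w$, takes the detour, and then processes $w'$. Any two consecutive operations of the sample are now separated by $K-1$ other operations in the pair. Hence their $2r$ positions are distinct. ∎

Call a forward sample *proper* if all its labels lie in the range of its type. Call a backward sample proper if its mirror image is.

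A forward machine of type $T$ reaches $d_0$ no earlier than $K(\tau_T(d_0)+\alpha_T)-\Delta$. It leaves $d_{12}$ no later than $K(\tau_T(d_{12})+\beta_T+1)+\Delta$. By Lemma 4.4(i), an improper forward sample of type $T$ thus uses one of $\Delta$ particular slots in $d_0$ or one of $\Delta$ particular slots in $d_{12}$. Such samples weigh at most $2\Delta/K$. With at most 33 types and two directions, all improper samples weigh at most $\delta$, where

$$\delta:=132\,\Delta/K\qquad\text{and}\qquad\varepsilon:=2^{\lceil h/b\rceil}\delta .$$

From now on, *guard samples* and *shuttle samples* are the proper samples of the respective types. We first show that almost all guards are present.

**Lemma 4.5.** *The forward guard samples weigh at least $h-\varepsilon$. The shuttle samples of both directions together weigh at least $1-\delta$.*

*Proof.* Let the *index* of a proper sample be $h$ plus its position in $z$. Forward guard samples have indices in $[0,h-1]$, backward guard samples in $[h+\nu,m_0-1]$, and shuttle samples in $[b,m_0-1]$. By (4.1), the guard samples weigh at most $2h$. So the shuttle samples weigh at least $m_0-\delta-2h\ge1-\delta$.

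Let $\gamma(i)$, $\sigma^+(i)$, and $\sigma^-(i)$ be the weights of the forward guard, forward shuttle, and backward shuttle samples of index less than $i$. Put $\sigma:=\sigma^++\sigma^-$. The proper samples of index at least $i$ weigh at most $m_0-i$, so

$$\gamma(i)+\sigma(i)\ge i-\delta\qquad\text{for } i\in[0,h]. \tag{4.2}$$

Now let $i\in[0,a]$. Lemma 4.4(i) gives the following.

- A forward guard sample of index less than $i$ has offset 0 in $y$ and $y'$. Its positions in both sites lie in $[0,i-1]$.
- A forward shuttle sample of index less than $i+b$ has $-a\le\ell(y)\le\ell(z)<i-a$. Its position in $y$ lies in $[0,i-1]$.
- The mirror image of a backward shuttle sample of index less than $i+b$ has $a-i<\ell(z)\le\ell(y')\le a$. The sample itself uses $y'$ in phase $-1$, in position $a-\ell(y')\in[0,i-1]$.

Applying (4.1) to $y$ and to $y'$ yields $\gamma(i)+\sigma^\pm(i+b)\le i$. With (4.2), we get

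$$\sigma(i+b)+2\delta\le2\bigl(\sigma(i)+2\delta\bigr)\qquad\text{for } i\in[0,h-b].$$

Since $\sigma(i)=0$ for $i\le b$, applying this $\lceil h/b\rceil-1$ times gives $\sigma(h)+2\delta\le\varepsilon$. Now (4.2) gives $\gamma(h)\ge h-\varepsilon$. ∎

Mirroring does not change any number of visits. We may therefore assume that the forward shuttle samples weigh at least $(1-\delta)/2$. In the rest of the section, we consider forward samples only.

The *drift* of a guard sample is $\lambda:=\ell(d_{12})-\ell(d_0)$. The sample is *standard* if all its labels equal some $i$ and its type is $T(i)$. The next lemma says that most guard samples are standard.

**Lemma 4.6.** *The weighted sum of the drifts of the forward guard samples is at most $h\varepsilon$. Those that are not standard weigh at most $hDB\varepsilon$.*

*Proof.* In a gate, a guard sample with label $i$ has position $i+\mathbf 1[i\ge6r]$, whatever its type. By (4.1), the guard samples with $\ell(d_0)<i$ weigh at most $i$, and those with $\ell(d_{12})\ge i$ weigh at most $h-i$.

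Every guard sample satisfies at least one of these two conditions. By Lemma 4.5, those that satisfy both weigh at most $\varepsilon$. Summing over $i\in[1,h-1]$ proves the first claim.

The same bounds show that the guard samples with constant label $i$ weigh at least

$$(h-\varepsilon)-i-(h-1-i)=1-\varepsilon .$$

Let $s_i$ be the weight of the standard ones among them. For $i\le3$, the only guard itinerary whose range contains $i$ is $T(i)$, so $s_i\ge1-\varepsilon$.

Let $i'=i+4B^e<h$ with $e<D$, and let $\rho=i\bmod4$. The standard samples with label $i$ use position $i'$ in $x_{e,\rho}$. By (3.2), a non-standard guard sample with constant label $i'$ has offset 0 there, so it also uses position $i'$. These non-standard samples thus weigh at most $1-s_i$, and

$$s_{i'}\ge(1-\varepsilon)-(1-s_i)=s_i-\varepsilon .$$

Writing $\lfloor i/4\rfloor<B^D$ in base $B$, we reach any label $i$ from $i\bmod4$ in at most $D(B-1)$ such steps. Hence $s_i\ge1-DB\varepsilon$. The second claim follows because all forward guard samples weigh at most $h$. ∎

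The *cost* of a sample in a pair is the number of its operations in expensive cells of that pair. We show that the guards leave little room in these cells.

**Lemma 4.7.** *In each pair, the weighted sum of the costs of the forward shuttle samples is at most $9hDB\varepsilon$.*

*Proof.* Let $E$ be the number of expensive cells of the pair. Let $\kappa_i\le2r$ be the number of them that guard $i$ of Section 3 uses. Lemma 3.2 gives $\sum_i\kappa_i=rE$. By Lemma 4.4(iii), a standard sample with label $i$ has cost $\kappa_i$.

We claim that every guard sample with $\ell(d_0)=i$ and drift $\lambda$ has cost at least $\kappa_i-2\lambda-6$. Let

$$Z_i:=Z\cap[p_i+\chi_i,\ p_i+\chi_i+2r-1],\qquad\zeta:=|Z_i| .$$

Guard $i$ covers $Z_i$ in at most two stays, and in each of them every fourth cell is cheap. Thus $\kappa_i\le3\zeta/4+2$.

By Lemma 4.4(ii), the sample takes at least $2r-1$ distinct positions in $[p_i,\ p_i+2r+\lambda]$. It therefore misses at most $\lambda+2$ positions of this interval, which contains $Z_i$. So at least $\zeta-\lambda-2$ of its operations have positions in $Z_i$.

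Suppose that $q$ of its operations with positions in $Z_i$ lie in cheap cells. By Lemma 4.4(i), the machine uses the short edge at most $\lambda$ times. It takes the detour once, so it makes at most $\lambda+2$ stays in the two sites. Positions never decrease, and within one stay, cheap cells are at least four positions apart. Hence $4(q-\lambda-2)\le\zeta$. The cost of the sample is thus at least

$$\zeta-\lambda-2-q\ \ge\ 3\zeta/4-2\lambda-4\ \ge\ \kappa_i-2\lambda-6,$$

as claimed.

Let $\omega_i\le1$ be the weight of the guard samples with $\ell(d_0)=i$. Since $\sum_i\omega_i\ge h-\varepsilon$, we have $\sum_i\omega_i\kappa_i\ge rE-2r\varepsilon$. We use the exact cost for standard samples and the claim for the others. By Lemma 4.6, the guard samples have weighted cost at least

$$rE-2r\varepsilon-2h\varepsilon-6hDB\varepsilon\ \ge\ rE-9hDB\varepsilon .$$

By (4.1), all samples together have weighted cost at most $rE$. ∎

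It remains to show that some shuttle cannot avoid the expensive cells by being early or late.

**Lemma 4.8.** *If $\varepsilon\le1/100$, then some machine makes at least $r-432hDB\varepsilon$ visits to each of the 24 sites $u_j,v_j$.*

*Proof.* In gate $d_j$, the guard samples occupy the $h$ positions $[0,h]\setminus\{6r\}$ with total weight at least $h-\varepsilon$. A shuttle sample with

$$0<|\ell(d_j)-\theta_j|\le2r-2$$

uses one of these positions too. By (4.1), such samples weigh at most $\varepsilon$ for each $j$. Discard them for all thirteen gates. The remaining forward shuttle samples weigh at least $(1-\delta)/2-13\varepsilon\ge1/4$.

We claim that each remaining sample has $\ell(d_j)=\theta_j$ for all $j$. We have $\ell(d_0)\ge-a=\theta_0$. If $\ell(d_{j-1})\ge\theta_{j-1}$, then $\ell(d_j)\ge\theta_j-(2r-2)$ by Lemma 4.4(i). As the sample was not discarded, $\ell(d_j)\ge\theta_j$. The reverse inequalities follow in the same way, going backwards from $\ell(d_{12})\le a=\theta_{12}$.

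By Lemma 4.7, some remaining sample has total cost at most

$$f:=4\cdot12\cdot9hDB\varepsilon=432hDB\varepsilon$$

over all twelve pairs. By Lemma 4.4(ii) with $\ell=\theta_{j-1}$ and $\ell'=\theta_j$, its $2r$ operations in pair $j$ lie in distinct cells of phase $A_j$.

This phase has exactly $2r$ cheap cells: position $4q$ in $u_j$ and position $4q+2$ in $v_j$, for $q\in[0,r-1]$. The sample misses at most $f$ of them. So it uses both cells for at least $r-f$ values of $q$. These operations alternate between $u_j$ and $v_j$, and therefore belong to different visits. ∎

We can now prove both theorems.

*Proof of Theorem 4.1.* For $m\le120$, take a path with $m$ vertices besides the depot and one job in each.

Let $m\ge121$. Put $h:=\lfloor(m-1)/2\rfloor$ and $\nu:=m-2h$. Let $r$ be the largest integer with $r\equiv1\pmod4$ and $12r\le h$. Then $r\ge5$ and $b:=h-12(r-1)\in[12,59]$. Take $D=K=1$. The instance $I$ has

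$$m=24(r-1)+2b+\nu\le24r+96$$

machines. It has 44 sites, between 2 and 33 itineraries, and twelve short steps. By Proposition 2.3, it has more than 700 and at most $44+35+9\cdot33\cdot45<14{,}000$ vertices.

By Proposition 3.3, every optimal schedule has makespan at most $L$. So Lemma 4.8 applies with $\Delta=0$ and $\varepsilon=0$. It yields a machine with at least $24r$ visits to the paired sites. This machine also visits each of the more than 96 other vertices with jobs. ∎

*Proof of Theorem 4.2.* Take $r:=4k+1$, $b:=a=48k$, $\nu:=1$, and $K:=10^7DB\Delta$. Then $h=96k$ and $B\le192k^{1/D}$. The instance $I$ has $O(D)$ vertices and

$$K(192k+1)=O(Dk^{1+1/D}\Delta)$$

machines. By Proposition 3.3, $\mathrm{OPT}+\Delta\le KL+\Delta$. Since $h=2b$, we have $\varepsilon=528\Delta/K\le1/100$ and

$$432hDB\varepsilon=\frac{432\cdot96\cdot528}{10^7}\,k<3k .$$

By Lemma 4.8, every schedule of makespan at most $\mathrm{OPT}+\Delta$ has a machine with more than $r-3k>k$ visits to $u_1$. ∎

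## 5 Open questions

On networks of sufficiently large constant size, the worst-case number of stays that one machine needs in an optimal schedule is $m+O(1)$. We made no attempt to keep the network small. What is the least $g$ for which this number is unbounded?

For $K=1$, the schedule of Proposition 3.3 has at most two machines with many stays, and only $O(m)$ stays in total for fixed $D$. Does every instance with fixed $g$ have an optimal schedule with $O(m)$ stays in total?

Finally, can one always, for fixed $g$, come within $O(m/k)$ of the optimum using at most $k$ visits per machine and vertex? By Theorem 4.2, no exponent of $k$ larger than 1 can work for all fixed $g$.

## A On networks with prescribed short closed walks

This appendix proves Proposition 2.3. We use a variant of the exclusive-or and diamond gadgets for Hamiltonian cycles (Garey et al. 1976; Papadimitriou and Steiglitz 1977).

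**Definition A.1 (switch).** A *switch* is a $3\times3$ grid without the two horizontal edges of its middle row. It has two zigzag paths through all nine vertices. The *active* path leads from the upper left to the lower right corner. The *passive* path leads from the lower left to the upper right corner.

*Proof of Proposition 2.3.* Let $T_1,\dots,T_N$ be the itineraries. Let them begin in phase $-F_1$ and end in phase $F_2$.

*The graph.* Start with the sites, the short edges, and a path $t_0,t_1,\dots,t_{N+1}$ of new vertices. The depot is $t_N$.

For each $T_i$, consider the sequence consisting of $t_{N+1}$, the sites in the order of $T_i$, and $t_0$. Call each of its steps that is not short a *leg*. Add a new switch for each leg. Join the start of the leg to the start of the active path, and the end of the active path to the end of the leg.

Next, connect the passive paths of all switches of $T_i$ by new edges into one path from $t_{i-1}$ to $t_i$, the *chain* of $T_i$. Every corner of a switch now has exactly one edge leaving the switch.

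The graph has the claimed number of vertices. Call the vertices that are not sites *auxiliary*, and place the jobs as in (i).

The cycle $H_{T_i}$ leads from $t_N$ to $t_{N+1}$, and then along the legs and short steps of $T_i$ to $t_0$. It returns to $t_N$ along the chains of all other itineraries and the edge $\{t_{i-1},t_i\}$. It is Hamiltonian and satisfies (i).

*The travel times.* We define a potential $\pi$ on the vertices. It is 0 on sites and 1 on $t_0,\dots,t_N$. On the switches of the first and last leg of each itinerary, it is 1. On any other switch, it is the phase difference between the ends of the leg. Thus the switch vertices of one itinerary have total potential $9\Phi$, where $\Phi:=F_1+F_2+2$. Finally, put

$$\pi(t_{N+1}):=N+9N\Phi-18(F_1+1),$$

which is positive since $N\ge2$. Let $P:=N+1+\pi(t_{N+1})+9N\Phi$ be the total potential. Put $\Pi:=\Gamma/18$ and $\mu:=\Pi P$.

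Give each edge $\{w,w'\}$ the preliminary weight $\Pi(\pi(w)+\pi(w'))$. Then each $H_T$ has weight $2\mu$. Its part from the depot to the first site has weight

$$\Pi\bigl(1+2\pi(t_{N+1})+18\bigr)=\mu-\Gamma F_1 .$$

A leg between two sites has weight $\Gamma$ times their phase difference. So the part of $H_T$ from the depot to any site $w$ has weight $\mu+\Gamma f_T(w)$.

Now give the short edges weight 1. By Definition 2.2, the short steps then take the time required by (ii).

The first edge of a leg of $T$ lies on $H_T$ and on no other cycle $H_{T'}$. Add to it the integer that makes the arrival time at the next site agree with (ii). For the last leg, use the time of return to the depot instead. These corrections depend on the plan, $m_0$, and $\nu$, but not on $\Gamma$. Let $R$ bound their absolute values. For $\Pi>R$, every edge $\{w,w'\}$ has a positive weight of at least $(\Pi-R)(\pi(w)+\pi(w'))$. This establishes (ii).

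*Closed walks.* Consider a closed walk through all vertices of weight at most $L+1$. Its edges form a connected multigraph in which all degrees are even and positive. If an auxiliary vertex had degree at least 4, then the walk would have weight at least $(\Pi-R)(2P+2)$. For large $\Pi$, this exceeds $2\Pi P+3\ge L+1$. So every auxiliary vertex has degree 2. By connectivity, the multigraph has no cycle on auxiliary vertices only, not even a doubled edge.

In a switch, each vertex of the middle row therefore uses both of its edges once. The middle vertices of the top and bottom rows each use one horizontal edge. These two edges lead to different sides, since otherwise they would close a cycle of length six. Hence the walk traverses the switch along its active or its passive path.

Consecutive switches of a chain are joined by an edge, which is used exactly when they are passive. So the switches of one itinerary are either all active or all passive.

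The walk passes between $t_{i-1}$ and $t_i$, along their edge or their chain, at most once. Otherwise it would contain a cycle on auxiliary vertices. As $t_1,\dots,t_N$ have degree 2, it does so exactly once for each $i\in[1,N+1]$.

Then $t_{N+1}$ has exactly one further edge, so exactly one itinerary $T$ has active switches. The non-short edges of the walk are therefore those of $H_T$, each traversed once. This proves (iii). ∎
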